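# Estimating a FARIMA–GARCH error process under a trend with no smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A FARIMA–GARCH process is observed with an additive trend about which only one thing is known: its increments are bounded. We show that the memory parameter, the ARMA coefficients and all GARCH coefficients can be estimated at the rate $n^{-1/2}$, up to a power of $\log n$, uniformly over these trends. The GARCH process is assumed to be conditionally normal, with positive coefficients and a finite fourth moment. The usual identifiability conditions are imposed, and the estimators use an upper bound for the tail index $\kappa$ of the innovations. With independent normal innovations, in contrast, no estimator of the memory parameter converges uniformly faster than $1/\log n$. For increments bounded only in $p$th mean, the FARIMA parameters can be estimated at a polynomial rate if $p>\kappa$, whereas no uniformly consistent estimator exists if $p<\kappa$ and the bound is large enough. An oracle inequality for data-driven local polynomial fits is derived as an application.

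*Keywords:* antipersistence; empirical characteristic function; FARIMA–GARCH process; level shifts; long memory; spurious long memory

## 1. Introduction

Suppose that we observe

$$Y_t=g_t+X_t,\qquad t=1,\dots,n,\tag{1.1}$$

where $g=(g_1,\dots,g_n)$ is an unknown trend and the errors form the stationary process

$$X_t=(1-B)^{-\delta}\phi^{-1}(B)\psi(B)\varepsilon_t,\tag{1.2}$$

$$\varepsilon_t=z_th_t^{1/2},\qquad h_t=\alpha_0+\sum_{j=1}^r\alpha_j\varepsilon_{t-j}^2+\sum_{j=1}^s\beta_jh_{t-j}.\tag{1.3}$$

Here $B$ is the backshift, $|\delta|<1/2$, and the $z_t$ are independent $N(0,1)$ variables. The polynomials $\phi$ and $\psi$ have constant term one and degrees at most $m_1$ and $m_2$. We collect $\delta$ and their other coefficients in $\theta\in\mathbb R^q$, $q=1+m_1+m_2$, and put $\eta=(\alpha_0,\dots,\alpha_r,\beta_1,\dots,\beta_s)$.

For $g_t=g(t/n)$ with a smooth function $g$, this is the semi-parametric FARIMA–GARCH model of Beran and Feng (2001). Its purpose is to recover trend, memory and volatility from a single series. Those authors treated local polynomial estimation of the trend and left estimation of the whole model for later work. Parameter estimation under a smooth trend is studied by Robinson (1997), Beran and Feng (2002) and Feng, Beran and Yu (2007). Ling and Li (1997) obtained the rate $n^{-1/2}$ in the absence of a trend.

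The basic difficulty is that trends and level shifts imitate long memory (Bhattacharya, Gupta and Waymire 1983; Diebold and Inoue 2001). Procedures for telling them apart were developed by Künsch (1986), Berkes et al. (2006), Iacone (2010), Qu (2011), McCloskey and Perron (2013) and Hou and Perron (2014). In these papers the trend is monotone, is of bounded variation or shifts rarely, so that it is negligible at most Fourier frequencies. Some such restriction appears unavoidable in the Gaussian case. Even the variance of independent normal errors cannot be estimated at the rate $n^{-1/2}$ when the Hölder exponent of the trend is below $1/4$ (Wang et al. 2008).

We show that under conditional heteroscedasticity no restriction of this kind is needed. For $1\le p<\infty$ let

$$\mathcal G_p(L)=\Big\{g:\ \frac1n\sum_{t=2}^n|g_t-g_{t-1}|^p\le L^p\Big\},\qquad \mathcal G_\infty(L)=\Big\{g:\ \max_t|g_t-g_{t-1}|\le L\Big\}.$$

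A member of $\mathcal G_\infty(L)$ may shift at every time point, and its periodogram may dominate that of the errors over the whole frequency range. Under the assumptions of Section 2, which include positive GARCH coefficients and $E\varepsilon_t^4<\infty$, we construct estimators with

$$|\hat\theta-\theta^0|+|\hat\eta-\eta^0|=O_P\big(n^{-1/2}(\log n)^C\big)\quad\text{uniformly over }\mathcal G_\infty(L),$$

where $\theta^0,\eta^0$ are the true values. The estimators need an upper bound for the tail index $\kappa$ of $\varepsilon_t$, but not the value of $L$. We know of no earlier estimator of $\delta$ that is even consistent over this class. For independent normal innovations the minimax rate is no better than $1/\log n$. Along the scale $\mathcal G_p(L)$, with $L$ large, the boundary between possible and impossible estimation of $\delta$ lies at $p=\kappa$.

The method is a polynomial fit in the argument of the characteristic function. The empirical characteristic function of filtered data is nearly the product of a trend factor and an error factor. Whatever $g\in\mathcal G_\infty(L)$ may be, the logarithm of the trend factor is analytic near the origin, and a polynomial of degree $\log n$ removes it up to $O(1/n)$. A GARCH process has power tails even when the $z_t$ are normal. The error factor is therefore singular at the origin, and the same fit leaves a residual no smaller than a power of $1/\log n$. The main work is to show that this residual determines all parameters with only a logarithmic loss.

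Identification through non-normality goes back to Reiersøl (1950), and Rigobon (2003) uses heteroscedasticity for identification in a different setting. Polynomial expansions of analytic characteristic functions are used in deconvolution by Meister (2007) and by Gassiat, Le Corff and Lehéricy (2022). Closest in spirit is Capitao-Miniconi and Gassiat (2023), where the radius of a spherical signal is estimated at a nearly parametric rate from independent observations whose noise has independent coordinates.

Section 2 defines the estimators. Section 3 states two results on polynomial approximation of characteristic functions, and Section 4 contains the main theorems. Limitations are discussed in Section 5. All proofs are in the Appendix.

## 2. The estimators

Write $\alpha(z)=\sum_{j=1}^r\alpha_jz^j$ and $\beta(z)=\sum_{j=1}^s\beta_jz^j$. The $L^a$ norm of a random variable is $\|\cdot\|_a$.

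**Assumption 1.** $\theta^0$ lies in a known compact set $\Theta$. For every $\theta\in\Theta$ we have $|\delta|<1/2$, the polynomials $\phi,\psi$ are coprime and have no zeros in $|z|\le1$, and $\deg\phi=m_1$ or $\deg\psi=m_2$.

For the estimation of $\theta$, equation (1.3) may be replaced by a nonparametric condition.

**Assumption 2.** $\varepsilon_t=z_th_t^{1/2}$, where the $z_t$ are i.i.d. and symmetric, $h_t=h(z_{t-1},z_{t-2},\dots)\ge0$, and $E\varepsilon_t^4<\infty$. Let $\varepsilon_t^*$ be $\varepsilon_t$ with $z_0,z_{-1},\dots$ replaced by independent copies. For some $\rho\in(0,1)$ and positive $c,C,\kappa$,

$$\|\varepsilon_t-\varepsilon_t^*\|_4\le C\rho^t\quad(t\ge1),\qquad P(|\varepsilon_0|>x)\ge cx^{-\kappa}\quad(x\ge1).$$

**Assumption 3.** $\varepsilon_t$ follows (1.3) with standard normal $z_t$, $r\ge1$, $s\ge0$ and $E\varepsilon_t^4<\infty$. The true polynomials $\alpha(z)$ and $1-\beta(z)$ are coprime. For a known $c_0\in(0,1)$, $\eta^0$ belongs to

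$$\mathcal H=\{\eta:\ \text{all entries are at least }c_0,\ \ \alpha_0\le1/c_0,\ \ \alpha(1)+\beta(1)\le1-c_0\}.$$

Under Assumption 3 there is a $\kappa>0$, the tail index, such that

$$x^\kappa P(h_0>x^2)\quad\text{and}\quad x^\kappa P(|\varepsilon_0|>x)\quad\text{have finite positive limits as }x\to\infty.\tag{2.1}$$

See Basrak, Davis and Mikosch (2002, Theorem 3.1 and Corollary 3.5), who build on Kesten (1973). Lemma A.1 shows that Assumption 3 implies Assumption 2 with this $\kappa$.

Fix $\lambda$ and $p$ with $\kappa<\lambda<p\le\infty$, and put

$$k=\lceil\log n\rceil,\quad M=k^2,\quad N=2M,\quad b=\begin{cases}k^{-5},&p=\infty,\\ n^{-1/(2p+\lambda q)},&p<\infty,\end{cases}\quad w=\frac b{k^2}.\tag{2.2}$$

In both cases $bN^2\to0$. Let $D_t=Y_t-Y_{t-1}$ for $2\le t\le n$, and $D_t=0$ for $t\le1$. Define

$$\Pi_\theta(z)=(1-z)^{1+\delta}\frac{\phi(z)}{\psi(z)}=\sum_{j\ge0}\pi_j(\theta)z^j,\qquad \Lambda(z)=\frac{(1-z^N)(1-z^{2N})}{(1-z)^2},$$

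$$R_t(\theta)=\Pi_\theta(B)D_t,\qquad U_t(\theta)=\Lambda(B)R_t(\theta).$$

The polynomial $\Lambda$ has degree less than $3N$ and non-negative coefficients with sum $2N^2$. Apart from start-up effects, the error part of $R_t(\theta^0)$ is $(1-B)^2\varepsilon_t$. That of $U_t(\theta^0)$ consists of four almost independent terms,

$$\varepsilon_t-\varepsilon_{t-N}-\varepsilon_{t-2N}+\varepsilon_{t-3N}.\tag{2.3}$$

Let $\langle\cdot\rangle$ denote the average over $t=1,\dots,n-N$, and set

$$\hat T_j(u;\theta,\vartheta)=\operatorname{Im}\frac{\langle R_{t+j}(\theta)e^{iuU_t(\vartheta)}\rangle}{\langle e^{iuU_t(\vartheta)}\rangle},\qquad |u|\le b,\quad 3\le j\le N.$$

For a function $f$ on $[-b,b]$, the residual of the least-squares polynomial fit of degree $k$ is the seminorm

$$\operatorname{res}_2(f)=\min_{\deg A\le k}\Big\{\frac1{2b}\int_{-b}^b(f-A)^2\,du\Big\}^{1/2}.$$

Let $\Theta_n$ be a maximal subset of $\Theta$ whose points are at least $w^\lambda/k$ apart. We define $\hat\theta$ as a minimizer over $\Theta$ of

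$$Q(\theta)=\max_{\vartheta\in\Theta_n}\sum_{j=3}^N2^{-j}\operatorname{res}_2\big(\hat T_j(\cdot\,;\theta,\vartheta)\big).\tag{2.4}$$

To estimate $\eta$ we take $p=\infty$. For $\xi=(\xi_0,\dots,\xi_M)$ let $|\xi|_1=\sum|\xi_j|$, and put

$$\Phi_\eta(\xi)=E_\eta\exp\Big(i\sum_{j=0}^M\xi_j\varepsilon_{-j}\Big),\qquad \hat\Phi(\xi)=\Big\langle\exp\Big(i\sum_{j=0}^M\xi_jU_{t-j}(\hat\theta)\Big)\Big\rangle.$$

By symmetry $\Phi_\eta$ is real. Let $\operatorname{res}_\infty(f)$ be the uniform distance on $\mathcal B=\{|\xi|_1\le b\}$ from $f$ to the polynomials of total degree at most $k$. We define $\hat\eta$ as a minimizer over $\mathcal H$ of

$$\operatorname{res}_\infty\big(\tfrac14\log|\hat\Phi|-\log\Phi_\eta\big).\tag{2.5}$$

If a denominator in (2.4), or $\hat\Phi$ in (2.5), has modulus below $1/2$ somewhere on its domain, the corresponding estimator is given an arbitrary value. This event has probability tending to zero.

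## 3. Auxiliary results

The first result says that a polynomial fit cannot remove the contribution of a distribution with power tails.

**Theorem 1.** *Let $\varepsilon$ be symmetric with $P(|\varepsilon|>x)\ge cx^{-\kappa}$ for $x\ge1$, and let $F(u)=\log E\cos(u\varepsilon)$. For every $\lambda>\kappa$ there are $c_1,b_1>0$ such that, for all integers $k\ge1$ and all $0<b\le b_1$,*

$$\min_{\deg A\le k}\ \sup_{|u|\le b}|F(u)-A(u)|\ge c_1(b/k^2)^\lambda.$$

The second says that a GARCH process is stably determined by its log-characteristic function, even if the latter is known only modulo polynomials.

**Theorem 2.** *Let Assumption 3 hold, and let $k,M,b$ be given by (2.2) with $p=\infty$. There is a constant $C$ such that, for all large $n$ and all $\eta\in\mathcal H$,*

$$|\eta-\eta^0|\le k^C\big\{\operatorname{res}_\infty(\log\Phi_\eta-\log\Phi_{\eta^0})+n^{-1}\big\}.$$

**Remark 1.** Working modulo polynomials discards every cumulant that exists, including the variance. Theorem 2 nevertheless recovers the scale parameter $\alpha_0$.

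## 4. Main results

### 4.1. The memory and ARMA parameters

**Theorem 3.** *Let $Y_t$ follow (1.1)–(1.2), let Assumptions 1 and 2 hold, and let $\kappa<\lambda<p\le\infty$. Put*

$$\gamma=\frac12\quad\text{if }p=\infty,\qquad \gamma=\frac{p-\lambda}{2p+\lambda q}\quad\text{if }p<\infty.$$

*For every $L>0$ there is a constant $C$ such that*

$$\sup_{\theta^0\in\Theta}\ \sup_{g\in\mathcal G_p(L)}P\big(|\hat\theta-\theta^0|>n^{-\gamma}(\log n)^C\big)\to0.$$

**Remark 2.** By conditioning, the theorem covers random trends that are independent of the errors and lie in $\mathcal G_p(L)$ with probability tending to one. Examples with $p=\infty$ are random walks with bounded steps, and means that switch among finitely many values at arbitrary rates. Trends with stationary ergodic Gaussian increments are covered for every finite $p$, with $L$ large enough, so that $\gamma$ can be brought arbitrarily close to $1/2$.

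**Remark 3.** For $p=\infty$, $\lambda$ enters the estimator only through the spacing of $\Theta_n$. The spacing $\exp\{-(\log k)^2\}$ is eventually fine enough for every $\lambda$ and gives $n^{o(1)}$ points. With this choice the same proof yields the rate $n^{-1/2+o(1)}$ without any knowledge of $\kappa$.

### 4.2. The whole error process

**Theorem 4.** *Let $Y_t$ follow (1.1)–(1.3), let Assumptions 1 and 3 hold, and take $\lambda>\kappa$ and $p=\infty$. For every $L>0$ there is a constant $C$ such that*

$$\sup_{\theta^0\in\Theta}\ \sup_{g\in\mathcal G_\infty(L)}P\big(|\hat\theta-\theta^0|+|\hat\eta-\eta^0|>n^{-1/2}(\log n)^C\big)\to0.$$

Thus a trend with one free parameter per observation costs at most a power of $\log n$ relative to the parametric rate.

### 4.3. Lower bounds

Call two error processes with memory parameters $\delta\ne\delta'$ *confounded over* a class $\mathcal G$ if every estimator $\tilde\delta$ satisfies

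$$\liminf_{n\to\infty}\ \max\Big\{\sup_{g\in\mathcal G}P\big(|\tilde\delta-\delta|\ge\tfrac12|\delta-\delta'|\big),\ \sup_{g\in\mathcal G}P'\big(|\tilde\delta-\delta'|\ge\tfrac12|\delta-\delta'|\big)\Big\}\ge\frac12.$$

Here $P$ and $P'$ refer to (1.1) with the first and the second error process.

**Theorem 5.** *(i) Let $X$ follow (1.2) with independent $N(0,\sigma^2)$ innovations. Let $X'$ be the corresponding process with $(\delta,\sigma^2)$ replaced by $(\delta+\Delta,4^\Delta\sigma^2)$. For every $L>0$ and $1\le p\le\infty$ there is a $c>0$ such that $X$ and $X'$ are confounded over $\mathcal G_p(L)$, with $\Delta=c/\log n$ if $p=\infty$ and $\Delta=c$ if $p<\infty$.*

*(ii) Let $X$ and $X'$ follow (1.2) with $\delta\ne\delta'$ and the same innovation law, which satisfies Assumption 3. If $1\le p<\kappa$, then $L_0=\max(\|X_1-X_0\|_p,\|X_1'-X_0'\|_p)$ is finite, and $X$ and $X'$ are confounded over $\mathcal G_p(L)$ for every $L>L_0$.*

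Part (i) shows that Theorem 4 fails when the conditional variance is constant. Part (ii) shows that $\kappa$ cannot be replaced by a smaller number in the condition $p>\kappa$ of Theorem 3.

**Remark 4.** The Gaussian trend constructed for part (i) can also be added to a FARIMA–GARCH process. The sum has exactly the autocovariances of a FARIMA process with memory parameter $\delta+\Delta$. The second-order structure therefore does not identify $\delta$, although $\hat\theta$ recovers it by Remark 2.

### 4.4. The choice of bandwidth

The optimal bandwidth in Beran and Feng (2001, Theorem 6) depends on the error parameters and on derivatives of the trend. Theorem 4 permits a choice that presupposes no derivatives.

Let $S_1,\dots,S_{J_n}$ be non-random $n\times n$ smoothing matrices with uniformly bounded operator norms, where $J_n$ is at most a fixed power of $\log n$. Local polynomial fits over a geometric grid of bandwidths are the main example. Let $\hat\Gamma$ be the covariance matrix of $(X_1,\dots,X_n)$ under $(\hat\theta,\hat\eta)$. Following Mallows (1973), choose $\hat\jmath$ to minimize

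$$|Y-S_jY|^2+2\operatorname{tr}(S_j\hat\Gamma).$$

**Theorem 6.** *Under the assumptions of Theorem 4 there is a constant $C$ such that, with probability tending to one uniformly over $\theta^0\in\Theta$ and $g\in\mathcal G_\infty(L)$,*

$$\Big(\frac1n|S_{\hat\jmath}Y-g|^2\Big)^{1/2}\le\min_j\Big(\frac1nE|S_jY-g|^2\Big)^{1/2}+n^{\max(\delta^0,0)-1/2}(\log n)^C.$$

For $\delta^0\ge0$ the remainder is, up to the logarithm, the error of the sample mean, and it is negligible compared with the usual nonparametric rates. For $\delta^0<0$ it need not be negligible when the trend is very smooth.

## 5. Final remarks

In the asymptotic theory of linear smoothers, GARCH innovations with a finite fourth moment lead to the same formulae as independent ones. For separating trend from noise they change the problem: a logarithmic rate becomes a nearly parametric one.

The results concern what can be estimated in principle. The powers of $\log n$ given by the proofs are large and grow with $\kappa$, and (2.5) is not proposed as a practical algorithm. We have not determined whether a logarithmic loss is necessary, what the best exponent is for finite $p$, or what happens at $p=\kappa$. The GARCH coefficients have been treated only for $p=\infty$.

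## Appendix: Proofs of theorems

Throughout, $n$ is large. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They may depend on $\Theta,\mathcal H,L,p,\lambda$ and the true innovation law, but not on $n,g,\theta^0$, the candidate parameters or the Fourier arguments. All $O_P$ statements are uniform in $\theta^0$ and $g$. Note that $\rho^M$ decays faster than any power of $n$. We write $\mathcal F_t=\sigma(z_t,z_{t-1},\dots)$.

For $\eta\in\mathcal H$ we use the representation

$$h_0=\omega+\sum_{j\ge1}a_j\varepsilon_{-j}^2,\qquad \omega=\frac{\alpha_0}{1-\beta(1)},\qquad \sum_{j\ge1}a_jz^j=\frac{\alpha(z)}{1-\beta(z)}.$$

**Lemma A.1.** *Let Assumption 3 hold.*

*(a) Assumption 2 holds with the $\kappa$ of (2.1), and $\kappa>4$.*

*(b) For $\eta,\eta'\in\mathcal H$ and all $\xi$, we have $|1-\Phi_\eta(\xi)|\le C|\xi|_1$ and $|\Phi_\eta(\xi)-\Phi_{\eta'}(\xi)|\le C|\eta-\eta'||\xi|_1$.*

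*(c) On $\mathcal H$, $0\le a_j\le C\rho^j$. Either $a_j$ vanishes on $\mathcal H$, or $|\log a_j(\eta)-\log a_j(\eta')|\le Cj|\eta-\eta'|$.*

*(d) Let $\Delta_1$ be the distance between $\eta\in\mathcal H$ and $\eta^0$ with the coordinate $\alpha_0$ omitted. Then $\sum_{j\le r+s}\{a_j(\eta)-a_j(\eta^0)\}^2\ge c\Delta_1^2$.*

*Proof.* (a) The finite fourth moment and (2.1) give $\kappa>4$. For $t>\max(r,s)$, the numbers $x_t=E|h_t-h_t^*|$ satisfy $x_t\le\sum\alpha_jx_{t-j}+\sum\beta_jx_{t-j}$, so they decay geometrically. Since $(\varepsilon_t-\varepsilon_t^*)^2\le z_t^2|h_t-h_t^*|$, so does $\|\varepsilon_t-\varepsilon_t^*\|_2$. Now interpolate between $L^2$ and $L^a$ with $4<a<\kappa$.

(b) On $\mathcal H$ we have $Eh_0\le c_0^{-2}$, which gives the first bound. Construct the two stationary processes from the same $z_t$. Subtracting the recursions gives $E|h_0-h_0'|\le C|\eta-\eta'|+(1-c_0)E|h_0-h_0'|$. As $h_0,h_0'\ge c_0$, it follows that $E|\varepsilon_0-\varepsilon_0'|\le C|\eta-\eta'|$.

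(c) The function $\alpha/(1-\beta)$ is analytic and uniformly bounded on a disc of radius greater than one. Moreover, $a_j$ is a polynomial of degree at most $j$, with non-negative coefficients, in parameters that are all at least $c_0$.

(d) Let primes refer to $\eta$ and unprimed symbols to $\eta^0$. Then

$$(1-\beta)(1-\beta')\sum_j(a_j'-a_j)z^j=(\alpha'-\alpha)(1-\beta)+\alpha(\beta'-\beta).$$

The right side has degree at most $r+s$, so its coefficients are bounded by $C\sum_{j\le r+s}|a_j'-a_j|$. It remains to show that it is an injective linear function of $(\alpha'-\alpha,\beta'-\beta)$. If it vanishes, then $1-\beta$ divides $\beta'-\beta$. The first of these has degree $s$, while the second has degree at most $s$ and vanishes at zero. Hence $\beta'=\beta$, and then $\alpha'=\alpha$. ∎

Let $c_j(\theta)$ be the Taylor coefficients of $(1-z)^2\Pi_\theta(z)/\Pi_{\theta^0}(z)$. Thus $c_j(\theta^0)=0$ for $j\ge3$.

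**Lemma A.2.** *Under Assumption 1, the supremum of $|\pi_j|$ and the Lipschitz constant of $\pi_j$ on $\Theta$ are at most $C(1+j)^{-3/2}$. Moreover,*

$$|c_j(\theta)|\le Cj^{-2}|\theta-\theta^0|\quad(j\ge3),\qquad \sum_{j\ge3}2^{-j}|c_j(\theta)|\ge c|\theta-\theta^0|.\tag{A.1}$$

*Proof.* The $j$th coefficient of $(1-z)^a$ and its derivative in $a$ are $O(j^{-1-a}\log j)$, locally uniformly in $a$. The rational factors and their parameter derivatives have geometrically decaying coefficients. On a neighbourhood of $\Theta$ we have $1+\delta\ge\frac12+c$ and $2+\delta-\delta^0\ge1+c$. This proves the upper bounds.

For the lower bound we use the following consequence of Assumption 1. If $\dot\phi,\dot\psi$ are polynomials of degrees at most $m_1,m_2$ that vanish at zero, then

$$\dot\phi\psi^0=\dot\psi\phi^0\quad\text{implies}\quad\dot\phi=\dot\psi=0.\tag{A.2}$$

Indeed, coprimality gives $(\dot\phi,\dot\psi)=A\cdot(\phi^0,\psi^0)$ for a polynomial $A$. It is constant by the degree condition, and it vanishes at zero.

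Suppose that the lower bound fails. Passing to a convergent subsequence of pairs $(\theta,\theta^0)$ leaves two cases.

In the first case the limit has $\theta\ne\theta^0$, and $(1-z)^{2+\delta-\delta^0}\phi\psi^0/(\psi\phi^0)$ is a polynomial of degree at most two. The rational factor is analytic and non-zero at $z=1$, so $\delta-\delta^0$ is an integer and hence zero. The polynomial then has a double zero at one and equals $(1-z)^2$. Therefore $(\phi-\phi^0)\psi^0=(\psi-\psi^0)\phi^0$, which contradicts (A.2).

In the second case the two limits coincide. The derivatives at $\theta^0$ of all $c_j$, $j\ge3$, then vanish in some non-zero direction $(\dot\delta,\dot\phi,\dot\psi)$. Hence

$$(1-z)^2\{\dot\delta\log(1-z)+\dot\phi/\phi^0-\dot\psi/\psi^0\}$$

is a polynomial of degree at most two. Analyticity at one forces $\dot\delta=0$. The expression in braces is then constant, and it vanishes at zero. This again contradicts (A.2). ∎

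The next lemma uses the coupling and projection argument of Wu (2005).

**Lemma A.3.** *Let Assumption 2 hold. Let $W_t$ and $uV_t$ be causal linear filters of $(\varepsilon_t)$ whose coefficients have absolute sum at most $C$. Let $y_t$ be $e^{iuV_t}$, or $W_{t+\ell}e^{iuV_t}$, or $\varepsilon_t^2$. Then, for all lags $\ell$ and complex numbers $x_t$,*

$$\Big\|\sum_tx_t(y_t-Ey_t)\Big\|_2\le C\Big(\sum_t|x_t|^2\Big)^{1/2}.$$

*Proof.* Let a prime indicate that $z_0$ alone is replaced by an independent copy. Assumption 2 gives $\sum_t\|\varepsilon_t-\varepsilon_t'\|_4\le C$, and Hölder's inequality then gives $\sum_t\|y_t-y_t'\|_2\le C$. Write $y_t-Ey_t=\sum_j\mathcal P_{t-j}y_t$, where $\mathcal P_t=E(\cdot|\mathcal F_t)-E(\cdot|\mathcal F_{t-1})$. For fixed $j$ the terms are orthogonal in $t$ and have norm at most $\|y_j-y_j'\|_2$. Summing over $j$ proves the claim. ∎

We also need a finitely dependent approximation. Let $\tilde\varepsilon_t$ be $\varepsilon_t$ with $z_{t-M},z_{t-M-1},\dots$ replaced by independent copies, using a separate sequence of copies for each $t$. Then $\tilde\varepsilon_t$ has the law of $\varepsilon_t$, and

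$$\|\varepsilon_t-\tilde\varepsilon_t\|_4\le C\rho^M.\tag{A.3}$$

Groups of the $\tilde\varepsilon_t$ whose index sets are at least $M$ apart are mutually independent.

**Proof of Theorem 1.** Choose $b_1$ so small that $|F|\le1$ on $[-b_1,b_1]$. Let $A$ attain the minimum, and call the minimum $\tau$. Then $\tau\le1$ and $|A|\le2$ on $[-b,b]$. With $w=b/k^2$, Markov's inequality for polynomials gives $|A^{(j)}|\le2w^{-j}$ on this interval. Fix an integer $J$ with $2J(\lambda/\kappa-1)\ge\lambda+1$. The derivative of $e^A$ of order $2J$ is at most $Cw^{-2J}$ in modulus.

Up to sign, $E(2-2\cos v\varepsilon)^J$ is the central difference of $e^F$ at zero, of order $2J$ and step $v$. Since $|e^F-e^A|\le C\tau$,

$$E(2-2\cos v\varepsilon)^J\le C\{\tau+(v/w)^{2J}\},\qquad 0<v\le b/J.$$

Put $v_0=w^{\lambda/\kappa}$, which is at most $b/J$ if $b_1$ is small. When $|x|\ge1/v_0$, the average of $(2-2\cos vx)^J$ over $0<v<v_0$ is at least a positive constant. Averaging the last display therefore gives

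$$cw^\lambda=cv_0^\kappa\le C(\tau+w^{\lambda+1}).$$

As $w\le b_1$, the result follows for small $b_1$. ∎

**Proof of Theorem 2.** Primes refer to $\eta$ and unprimed symbols to $\eta^0$. Put $\Delta=|\eta-\eta^0|$, let $\Delta_1$ be as in Lemma A.1(d), and let $\tau$ be the expression in braces in the theorem. We may assume $\Delta\ge\tau$. There is a polynomial $A$ of degree at most $k$ with $A(0)=0$ such that

$$|\log\Phi'-\log\Phi-A|\le2\tau\quad\text{and}\quad|A|\le C\Delta\qquad\text{on }\mathcal B.\tag{A.4}$$

The second bound follows from the first and Lemma A.1(b).

*Step 1: the scale parameter.* Let $F(u)=\log\Phi(u,0,\dots,0)$ and $v=(\alpha_0'/\alpha_0)^{1/2}$. Replacing $\alpha_0$ by $\alpha_0'$ in $\eta^0$ gives a point of $\mathcal H$ and multiplies the process by $v$. By Lemma A.1(b) and (A.4), $F(vu)-F(u)$ is therefore within $C(\Delta_1+\tau)$ of a polynomial of degree at most $k$ on $[-b,b]$.

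Suppose that $v\ne1$, and put $v_*=\min(v,1/v)$. The same statement holds for $F(u)-F(v_*u)$, after substituting $u/v$ for $u$ if $v>1$. Add these approximations at $u,v_*u,\dots,v_*^{I-1}u$, where $I=\lceil k/(1-v_*)\rceil$. Since $|F(v_*^Iu)|\le1/n\le\tau$, the function $F$ is within $CI(\Delta_1+\tau)$ of a polynomial of degree at most $k$. By Theorem 1 this distance is at least $k^{-C}$. Hence $1-v_*\le k^C(\Delta_1+\tau)$, and so

$$\Delta\le k^C(\Delta_1+\tau).\tag{A.5}$$

This bound is trivial if $v=1$.

*Step 2: the difference $\Phi'-\Phi$ is nearly one order smoother than $\Phi$.* Put $J=\lceil\kappa-\frac12\rceil$. By (2.1), $E|\varepsilon_0|^{\kappa-1/2}<\infty$. Let $A_1$ be the Taylor polynomial of $\Phi$ at zero of degree $J-1$. By Minkowski's inequality, its homogeneous part of degree $j$ is $O(|\xi|_1^j)$, and

$$|\Phi(\xi)-A_1(\xi)|\le C|\xi|_1^{\kappa-1/2}.$$

The constants do not depend on $M$.

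Let $A_2$ be the Taylor polynomial of $e^A-1$ at zero of degree $J$. Apply Markov's inequality and (A.4) on each line through the origin. The homogeneous part of $A_2$ of degree $j$ is then at most $\Delta k^C|\xi|_1^j$ in modulus, and on $\mathcal B$

$$|e^A-1|\le\Delta k^C|\xi|_1,\qquad |e^A-1-A_2|\le\Delta k^C|\xi|_1^{J+1}.$$

Also by (A.4), we have on $\mathcal B$

$$\Phi'-\Phi-A_1A_2=(\Phi-A_1)(e^A-1)+A_1(e^A-1-A_2)+O(\tau),$$

which is at most $C\tau+\Delta k^C|\xi|_1^{\kappa+1/2}$ in modulus. Outside $\mathcal B$ we have $|\xi|_1>k^{-5}$, so Lemma A.1(b) gives $|\Phi'-\Phi|+|A_1A_2|\le\Delta k^C|\xi|_1^{2J}$. Since $\kappa+\frac12\le2J$, it follows that, for all $\xi$ and $0<u\le1$,

$$|(\Phi'-\Phi-A_1A_2)(u\xi)|\le k^C(\tau+\Delta u^{\kappa+1/2})(1+|\xi|_1)^{2J}.\tag{A.6}$$

The polynomial $A_1A_2$ has degree less than $2J$.

*Step 3: a test function.* Fix $0<u\le1$. For $x=(x_0,\dots,x_M)$ let

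$$f(x)=\exp\Big\{-\frac{u^2}2\Big(\omega+\sum_{j=1}^Ma_jx_j^2\Big)\Big\},$$

define $f'$ in the same way from $\eta$, and put

$$\chi=(f-f')(1-\cos ux_1)^J,\qquad K=(\cos ux_0-f')\chi.$$

We have $f(x)=e^{-u^2\omega/2}\int e^{iu\xi\cdot x}\,\mathcal N(d\xi)$, where $\mathcal N$ is the centred normal law with covariance matrix $\operatorname{diag}(0,a_1,\dots,a_M)$. By Lemma A.1(c), every fixed moment of $|\xi|_1$ is bounded under $\mathcal N$ and $\mathcal N'$. Their squared Hellinger distance is at most

$$C\sum_{j\le M:\,a_j>0}\log^2(a_j/a_j')\le C\Delta^2M^3.$$

The Cauchy–Schwarz inequality now gives $\int(1+|\xi|_1)^{2J}\,|\mathcal N-\mathcal N'|(d\xi)\le\Delta k^C$. Also $|\omega-\omega'|\le C\Delta$.

Each of the three factors $\cos ux_0-f'$, $f-f'$ and $(1-\cos ux_1)^J$ is thus the Fourier transform, at $ux$, of a signed measure. Let $\Xi$ be the convolution of these three measures. As the weight $(1+|\xi|_1)^{2J}$ is submultiplicative,

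$$K(x)=\int e^{iu\xi\cdot x}\,\Xi(d\xi),\qquad \int(1+|\xi|_1)^{2J}\,|\Xi|(d\xi)\le\Delta k^C.$$

The third measure is a multiple of a central difference of order $2J$. Hence $\Xi$ annihilates all polynomials of degree less than $2J$.

Evaluate all these functions at $x_j=\varepsilon_{-j}$. By (A.6),

$$|EK-E'K|=\Big|\int(\Phi-\Phi')(u\xi)\,\Xi(d\xi)\Big|\le k^C\Delta(\tau+\Delta u^{\kappa+1/2}).$$

Now $E(\cos u\varepsilon_0|\mathcal F_{-1})=e^{-u^2h_0/2}$, which differs from $f$ by $O(\rho^M)$ in $L^1$. The variable $\chi$ is bounded and $\mathcal F_{-1}$-measurable. Therefore $EK=E\{(f-f')\chi\}+O(\rho^M)$, and in the same way $E'K=O(\rho^M)$. Since $\rho^M\le n^{-2}\le\Delta\tau$, we obtain

$$E\big\{(f-f')^2(1-\cos u\varepsilon_{-1})^J\big\}\le k^C\Delta(\tau+\Delta u^{\kappa+1/2}).\tag{A.7}$$

*Step 4: a lower bound for the left side of (A.7).* Put $d=r+s$, and take $\rho$ from Lemma A.1(c). Consider the $\mathcal F_{-d-1}$-measurable event

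$$\Omega=\Big\{h_{-d}>u^{-2},\ \ \sum_{j>d}\rho^j\varepsilon_{-j}^2\le C_0u^{-2}\Big\}.$$

By (2.1), the first condition has probability at least $cu^\kappa$. The second fails with probability at most

$$\sum_{j\ge1}P\big(\varepsilon_0^2>(1-\rho^{1/2})\rho^{-j/2}C_0u^{-2}\big)\le CC_0^{-\kappa/2}u^\kappa.$$

Thus $P(\Omega)\ge cu^\kappa$ for a large fixed $C_0$.

Let $y_j=u\varepsilon_{-j}$ and $1\le j\le d$. On $\Omega$, if $y_{j+1},\dots,y_d\in[1,2]$, then $c_0\le u^2h_{-j}\le C$. The lower bound uses the definition of $\Omega$ for $j=d$, and $h_{-j}\ge\alpha_1\varepsilon_{-j-1}^2$ for $j<d$. Hence, on $\Omega$, the conditional density of $(y_1,\dots,y_d)$ given $\mathcal F_{-d-1}$ is at least $c$ on $[1,2]^d$.

On this set $1-\cos y_1\ge c$, and the exponents in $f$ and $f'$ are bounded. Consequently

$$|f-f'|\ge c\Big|\sum_{j=1}^d(a_j-a_j')y_j^2+\zeta\Big|$$

for an $\mathcal F_{-d-1}$-measurable $\zeta$. Under the uniform law on $[1,2]^d$, the mean square of the expression inside the modulus is at least its variance, which equals $c\sum_{j\le d}(a_j-a_j')^2$. By Lemma A.1(d), the left side of (A.7) is at least $cu^\kappa\Delta_1^2$.

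Combining this with (A.5), (A.7) and $\tau\le\Delta$, we find a constant $C_1$, not depending on $u$, such that

$$\Delta^2\le k^{C_1}\big(\Delta\tau u^{-\kappa}+\Delta^2u^{1/2}\big).$$

Choose $u^{1/2}=k^{-C_1}/2$. The last term is absorbed into the left side, and $\Delta\le k^C\tau$ follows. ∎

**Proof of Theorem 3.** Note that $p>\kappa>4$. Put $W_t=X_t-X_{t-1}$ for all integers $t$. This is a filter of $(\varepsilon_t)$ with coefficients $O((1+j)^{-3/2})$. Let $d_t=g_t-g_{t-1}$ for $2\le t\le n$, and $d_t=0$ for $t\le1$. Define

$$\mu_t(\theta)=\Pi_\theta(B)d_t,\qquad Z_t(\theta)=\Pi_\theta(B)W_t=\sum_{j\ge0}c_j(\theta)\varepsilon_{t-j},$$

$$\nu_t=\Lambda(B)\mu_t(\vartheta),\qquad V_t=\Lambda(B)Z_t(\vartheta),$$

$$G(u)=\langle e^{iu\nu_t}\rangle,\qquad H_j(u)=\langle\mu_{t+j}(\theta)e^{iu\nu_t}\rangle,\qquad \Psi(u)=Ee^{iuV_0}.$$

By Lemma A.2 and Minkowski's inequality, with the usual reading for $p=\infty$,

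$$\langle|\mu_{t+j}(\theta)|^p\rangle^{1/p}\le C,\qquad \langle|\nu_t|^p\rangle^{1/p}\le CN^2.\tag{A.8}$$

The coefficients of the filter $V_t$ have absolute sum at most $CN^2$. Since $bN^2\to0$, Lemma A.3 applies for $|u|\le b$, and $G,\Psi\to1$ uniformly. Likewise,

$$\sup_{\vartheta,\,|u|\le b}|\langle e^{iuU_t(\vartheta)}\rangle-1|\le CbN^2\,n^{-1}\sum_t|D_t|=o_P(1).\tag{A.9}$$

*Step 1: separation of trend and errors.* Since $D_t=d_t+W_t1\{t\ge2\}$, Lemma A.2 gives

$$\|R_t(\vartheta)-\mu_t(\vartheta)-Z_t(\vartheta)\|_4\le C\max(t,1)^{-1/2}.$$

Hence

$$\Big(\frac1n\sum_{t=1-M}^n\|U_t(\vartheta)-\nu_t-V_t\|_4^2\Big)^{1/2}\le CN^2kn^{-1/2}.\tag{A.10}$$

Use (A.10) and the Cauchy–Schwarz inequality to replace $U_t$ by $\nu_t+V_t$, and then apply Lemma A.3. For $|u|\le b$ and $\ell\le N$ this gives

$$\big\|\langle e^{iuU_t}\rangle-G\Psi\big\|_2\le Ckn^{-1/2},$$

$$\big\|\langle D_{t+\ell}e^{iuU_t}\rangle-\langle d_{t+\ell}e^{iu\nu_t}\rangle\Psi-G\,E(W_\ell e^{iuV_0})\big\|_2\le C\{kn^{-1/2}+\min(1,|\ell|/n)\}.$$

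The last term accounts for the indices with $t+\ell\le1$.

Take $\ell=j-j'$, multiply by $\pi_{j'}(\theta)$ and sum over $j'\ge0$. The envelope $C(1+j')^{-3/2}$ does not depend on $\theta$, so

$$\Big\|\sup_\theta\big|\langle R_{t+j}(\theta)e^{iuU_t}\rangle-H_j\Psi-G\,E(Z_j(\theta)e^{iuV_0})\big|\Big\|_2\le Ckn^{-1/2}.$$

The centring terms are bounded, and (A.9) controls the denominators. Therefore

$$\hat T_j=\operatorname{Im}(H_j/G)+T_j+\mathcal E_j,\qquad T_j(u;\theta,\vartheta)=\operatorname{Im}\frac{E(Z_j(\theta)e^{iuV_0})}{\Psi(u)}.\tag{A.11}$$

Integrating the squared bounds over $u$ and summing over $\vartheta\in\Theta_n$ shows that the remainder satisfies

$$\max_{\vartheta\in\Theta_n}\sup_\theta\sum_{j=3}^N2^{-j}\operatorname{res}_2(\mathcal E_j)=O_P\big(k|\Theta_n|^{1/2}n^{-1/2}\big).\tag{A.12}$$

*Step 2: the fit removes the trend.* Omit from the sums defining $G$ and $H_j$ all $t$ with $|\nu_t|>1/(20b)$. By (A.8), the proportion omitted is at most $C(bN^2)^p$. By Hölder's inequality, $H_j/G$ changes on $[-b,b]$ by at most $C(bN^2)^{p-1}$. If $p=\infty$, nothing is omitted and we read this bound as zero.

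For complex $|u|\le3b$, each retained term has $|e^{iu\nu_t}-1|\le e^{3/20}-1<1/4$. The modified ratio is therefore analytic and bounded by $C$ on this disc. By Cauchy's estimate, its Taylor polynomial of degree $k$ has error at most $C3^{-k}\le C/n$ on $[-b,b]$. Thus

$$\operatorname{res}_2\big(\operatorname{Im}(H_j/G)\big)\le C\{n^{-1}+(bN^2)^{p-1}\}.\tag{A.13}$$

*Step 3: the fit retains the parameter.* The $\varepsilon_t$ are martingale differences and $V_0$ is $\mathcal F_0$-measurable. Hence

$$T_j(u;\theta,\vartheta)=\sum_{\ell\ge0}c_{j+\ell}(\theta)\,y_\ell(u;\vartheta),\qquad y_\ell(u;\vartheta)=\operatorname{Im}\frac{E(\varepsilon_{-\ell}e^{iuV_0})}{\Psi(u)}.$$

In particular, $T_j(\cdot\,;\theta^0,\vartheta)=0$ for all $j\ge3$ and all $\vartheta$.

For $\vartheta=\theta^0$, $V_0$ is given by (2.3) with $t=0$. Replace each $\varepsilon_t$ by $\tilde\varepsilon_t$. By (A.3), this changes $y_\ell$ by $O(\rho^M)$, uniformly in $\ell$. Because $N=2M$, the index $-\ell$ is at distance less than $M$ from at most one $a\in\{0,-N,-2N,-3N\}$. If there is no such $a$, the modified $y_\ell$ is zero. Otherwise the other three terms factor out of the ratio and leave

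$$\pm E(\tilde\varepsilon_{-\ell}\sin u\tilde\varepsilon_a)/E\cos u\varepsilon_0,$$

with the sign that $\varepsilon_a$ has in $V_0$. If $-\ell\ne a$, this vanishes, as is seen by reversing the sign of the later of $z_{-\ell}$ and $z_a$. If $-\ell=a$, it equals $\mp F'(u)$, where $F(u)=\log E\cos u\varepsilon_0$.

Choose $\vartheta_*\in\Theta_n$ with $|\vartheta_*-\theta^0|\le w^\lambda/k$. By Lemma A.2,

$$|y_\ell(u;\vartheta_*)-y_\ell(u;\theta^0)|\le CbN^2|\vartheta_*-\theta^0|\le Cw^\lambda/k.$$

Using (A.1) and $\rho^M=o(w^\lambda/k)$, we get

$$T_j(u;\theta,\vartheta_*)=-(c_j-c_{j+N}-c_{j+2N}+c_{j+3N})(\theta)\,F'(u)+O(|\theta-\theta^0|w^\lambda/k).$$

Again by (A.1),

$$\sum_{j=3}^N2^{-j}\big|(c_j-c_{j+N}-c_{j+2N}+c_{j+3N})(\theta)\big|\ge(c-CN^{-2})|\theta-\theta^0|.$$

Integrating the least-squares fit to $F'$ gives a polynomial of degree at most $k+1$ that is within $2b\operatorname{res}_2(F')$ of $F$ on $[-b,b]$. Theorem 1 therefore yields $\operatorname{res}_2(F')\ge cw^\lambda/b$. It follows that

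$$\sum_{j=3}^N2^{-j}\operatorname{res}_2\big(T_j(\cdot\,;\theta,\vartheta_*)\big)\ge c\,b^{-1}w^\lambda|\theta-\theta^0|.\tag{A.14}$$

*Step 4: the rate.* By (A.11)–(A.14), there is a random variable

$$\tau_n=O_P\big(k|\Theta_n|^{1/2}n^{-1/2}+(bN^2)^{p-1}\big)$$

such that, with probability tending to one, $Q(\theta^0)\le\tau_n$ and $Q(\theta)\ge cb^{-1}w^\lambda|\theta-\theta^0|-\tau_n$ for all $\theta\in\Theta$. Since $Q(\hat\theta)\le Q(\theta^0)$ and $|\Theta_n|\le C(k/w^\lambda)^q$,

$$|\hat\theta-\theta^0|=O_P\Big(k^C\big\{n^{-1/2}b^{-\lambda(1+q/2)}+b^{p-\lambda}\big\}\Big).$$

For $p=\infty$ the second term is absent and $b=k^{-5}$. For finite $p$, the choice (2.2) makes both terms in braces equal to $n^{-\gamma}$. ∎

**Proof of Theorem 4.** Use $\nu_t$ and $V_t$ from the preceding proof, with $\vartheta=\theta^0$, and put

$$G(\xi)=\Big\langle\exp\Big(i\sum_{j=0}^M\xi_j\nu_{t-j}\Big)\Big\rangle.$$

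We first show that

$$\sup_{\mathcal B}\big|\hat\Phi-G\,\Phi_{\eta^0}^4\big|=O_P(k^Cn^{-1/2}).\tag{A.15}$$

By Lemma A.2, replacing $\hat\theta$ by $\theta^0$ changes $\hat\Phi$ on $\mathcal B$ by at most $CbN^2|\hat\theta-\theta^0|\,n^{-1}\sum|D_t|$. This has the required order by Theorem 3. By (A.10) and (A.3), we may next replace $U_t(\theta^0)$ by $\nu_t+\tilde V_t$, where $\tilde V_t$ is (2.3) formed from the $\tilde\varepsilon_t$. It remains to consider the average of

$$y_t(\xi)=\exp\Big\{i\sum_{j=0}^M\xi_j(\nu_{t-j}+\tilde V_{t-j})\Big\}.$$

The exponent involves four blocks of the $\tilde\varepsilon_t$, at distance at least $N-M=M$ from one another. By independence, (A.3) and the evenness of $\Phi_{\eta^0}$,

$$E\langle y_t(\xi)\rangle=G(\xi)\Phi_{\eta^0}(\xi)^4+O(\rho^M).$$

Within each residue class of $t$ modulo $4N$, the $y_t(\xi)$ are independent and have modulus one. Hoeffding's inequality gives

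$$P\big(|\langle y_t(\xi)-Ey_t(\xi)\rangle|>x\big)\le CN\exp(-cnx^2/N).$$

The centred average is Lipschitz in $\xi$ for the norm $|\cdot|_1$, with constant $O_P(N^2)$. The ball $\mathcal B$ has a $1/n$-net of at most $(3n)^{M+1}$ points. A union bound shows that the supremum of the centred average is $O_P(k^3n^{-1/2})$. This proves (A.15).

Since $|\nu_t|\le CN^2$, we have $|G-1|\le1/2$ for complex $\xi$ with $|\xi|_1\le3b$. Cauchy's estimate on each complex line through the origin shows that $\log G$ is within $C3^{-k}$ of its Taylor polynomial of degree $k$ on $\mathcal B$. Taking real parts gives $\operatorname{res}_\infty(\log|G|)\le C/n$.

Both $G$ and $\Phi_{\eta^0}$ tend to one uniformly on $\mathcal B$. By (A.15), the criterion (2.5) is therefore $O_P(k^Cn^{-1/2})$ at $\eta^0$, and hence also at $\hat\eta$. The triangle inequality gives

$$\operatorname{res}_\infty(\log\Phi_{\hat\eta}-\log\Phi_{\eta^0})=O_P(k^Cn^{-1/2}).$$

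Theorems 2 and 3 complete the proof. ∎

**Proof of Theorem 5.** It suffices to find random trends $g$ and $g'$ with three properties: they are independent of $X$ and $X'$ respectively, they lie in $\mathcal G_p(L)$ with probability tending to one, and $g+X$ has the law of $g'+X'$. Under that common law, the two error events in the definition of confounding have probabilities with sum at least one. Conditioning on the trends then gives the assertion.

(i) The spectral densities of $X$ and $X'$ on $[-\pi,\pi]$ satisfy

$$f_{X'}(x)=f_X(x)\,|\sin(x/2)|^{-2\Delta}\ge f_X(x).$$

Take $g'=0$. Let $g$ be a centred stationary Gaussian process, independent of $X$, with spectral density $f_{X'}-f_X$. Then $g+X$ has the law of $X'$. For $\Delta\le(\frac12-\delta)/2$ we have $\operatorname{var}(g_t)\le C\Delta$.

If $p=\infty$ and $\Delta=c/\log n$ with $c$ small, then

$$P\big(\max_{t\le n}|g_t|>L/2\big)\le2n\exp\{-L^2/(8C\Delta)\}\to0.$$

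If $p<\infty$, a small fixed $\Delta$ gives $\|g_1-g_0\|_p<L$. The ergodic theorem then shows that $P(g\in\mathcal G_p(L))\to1$.

(ii) The increments of $X$ and $X'$ are absolutely summable filters of innovations with a finite $p$th moment, so $L_0<\infty$. Take $X$ and $X'$ independent, and put $g=X'$ and $g'=X$. By the ergodic theorem, both trends lie in $\mathcal G_p(L)$ with probability tending to one. ∎

**Proof of Theorem 6.** Let $\Gamma$ be the covariance matrix of $X=(X_1,\dots,X_n)^T$, and put $\delta_+=\max(\delta^0,0)$. The autocovariances are $O((1+|j|)^{2\delta^0-1})$, so the operator norm satisfies $\|\Gamma\|\le Ckn^{2\delta_+}$.

For $S=S_j$, put $v=(I-S)g$ and

$$\mathcal L_j=|SY-g|^2,\qquad \mathcal R_j=E\mathcal L_j=|v|^2+\operatorname{tr}(S\Gamma S^T).$$

Let $\mathcal C_j$ be the selection criterion minus $|X|^2$. Then

$$\mathcal L_j-\mathcal R_j=-2v^TSX+\{|SX|^2-\operatorname{tr}(S\Gamma S^T)\},$$

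$$\mathcal C_j-\mathcal L_j=2v^TX-2\{X^TSX-\operatorname{tr}(S\Gamma)\}+2\operatorname{tr}\{S(\hat\Gamma-\Gamma)\}.$$

The two linear terms have variance at most $C\|\Gamma\|\mathcal R_j$.

Under (1.3), the signs of the $\varepsilon_t$ are i.i.d. and independent of the moduli. Distinct products $\varepsilon_t\varepsilon_{t'}$, $t<t'$, are therefore uncorrelated, and their second moments are at most $E\varepsilon_0^4$. Lemma A.3 handles the squares. Hence the variance of a quadratic form in $(\varepsilon_t)$ is at most $C$ times the sum of its squared coefficients. For any $n\times n$ matrix $A$ this yields

$$\operatorname{var}(X^TAX)\le C\operatorname{tr}(A\Gamma A^T\Gamma)\le C\|\Gamma\|\operatorname{tr}(A\Gamma A^T).$$

For $A=S$ and $A=S^TS$, the right side is at most $C\|\Gamma\|\mathcal R_j$.

Let $f$ and $\hat f$ be the true and estimated spectral densities. Apply the Cauchy–Schwarz inequality in the frequency domain to each row of $S$, and then across rows. This gives

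$$|\operatorname{tr}\{S(\hat\Gamma-\Gamma)\}|\le\{n\operatorname{tr}(S\Gamma S^T)\}^{1/2}\Big\{\int_{-\pi}^\pi\frac{(\hat f-f)^2}{f}\,dx\Big\}^{1/2}.$$

With $\Delta=|\hat\theta-\theta^0|+|\hat\eta-\eta^0|$, we have $|\hat f(x)/f(x)-1|\le C\Delta(1+|\log|x||)|x|^{-2\Delta}$. For small $\Delta$ the integral is therefore at most $C\Delta^2$. By Theorem 4, with probability tending to one, the trace is at most $k^C\mathcal R_j^{1/2}$ in modulus for all $j$.

Now apply Chebyshev's inequality and a union bound over $j$. With $a=n^{\delta_+}k^C$ and $C$ large, the inequalities

$$|\mathcal L_j-\mathcal R_j|\le a\mathcal R_j^{1/2},\qquad |\mathcal C_j-\mathcal R_j|\le a\mathcal R_j^{1/2}$$

hold for all $j$ with probability tending to one. On this event, $\mathcal C_{\hat\jmath}\le\mathcal C_j$ implies $\mathcal R_{\hat\jmath}-\mathcal R_j\le a(\mathcal R_{\hat\jmath}^{1/2}+\mathcal R_j^{1/2})$, and hence $\mathcal R_{\hat\jmath}^{1/2}\le\mathcal R_j^{1/2}+a$. Therefore $\mathcal L_{\hat\jmath}^{1/2}\le\min_j\mathcal R_j^{1/2}+2a$. Dividing by $n^{1/2}$ gives the result. ∎
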